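\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\CC}{\mathbb C}
\newcommand{\Hh}{\mathbb H}
\newcommand{\sR}{{}^*\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Mo}{\mathcal M_0}
\newcommand{\cK}{\mathcal K}
\newcommand{\Pois}{\operatorname{Poisson}}
\newcommand{\Bin}{\operatorname{Binomial}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\Cert}{\operatorname{Cert}}
\newcommand{\dd}{\,d}

\title{Optimal Exp--Log Counts for Single-Rounding One-Liners:\\
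The Gamma, Poisson, and Binomial Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider exact loop-free samplers in which arithmetic, square roots, comparisons,
trigonometric functions of bounded arguments, one intermediate rounding, and rounding of
the output are free. We show that the least worst-case number of exp and log evaluations
with which one such sampler covers all parameter values is two for the gamma and Poisson
families, three for the binomial and beta families, and $d+1$ for the Dirichlet family
with $d$ components. The lower bounds persist when any fixed number of arbitrary
functions of the parameters is precomputed. We also give gamma, Poisson, and binomial
samplers that use no trigonometric function.
\end{abstract}

\section{Introduction}

A loop-free sampler represents a family of distributions by one finite formula in the
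parameters and in independent uniform variates. Devroye~\cite{Devroye1996} calls such a
formula, built from elementary operations and allowed to reuse intermediate values, an
\emph{extended one-liner}. Once a family is known to have one, we can ask how many
expensive operations the formula must contain.

Greaves~\cite{GreavesBelowOne,Greaves} recently constructed extended one-liners for the
gamma, Poisson, and binomial families, settling a question of Devroye. He notes that they
require several expensive operations and asks for simpler ones.
Devroye~\cite{Devroye2026} gives a conceptually simpler gamma construction. These samplers
evaluate exponentials and logarithms to form the proposal, to evaluate the density, and to
replace the normalizing constant by a random weight. We are not aware of earlier work that
determines how many of these evaluations are necessary.

In this paper, we find the exact number in a model that contains the samplers just
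mentioned. The model makes arithmetic, square roots, comparisons, and trigonometric
functions of bounded arguments free, and it allows one rounding before the output
(Section~\ref{sec:model}). The \emph{cost} is the worst-case number of evaluations of
$\exp$ and $\log$. We obtain
\[
\begin{array}{l|ccccc}
\text{family}&\text{gamma}&\text{Poisson}&\text{binomial}&\text{beta}&
\text{Dirichlet, $d\geq2$ components}\\\hline
\text{least cost}&2&2&3&3&d+1
\end{array}
\]
The constructions use no parameter-dependent precomputation. The lower bounds allow any
fixed number of uniforms, free operations, and precomputed real numbers. For example, no
sampler of cost two generates $\Bin(N,1/2)$ for all $N$. This statement becomes false if a
second intermediate rounding is allowed (Remark~\ref{rem:two}). Trigonometric functions,
in contrast, can be removed altogether: without them, costs $5$, $3$, and $6$ suffice for
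gamma, Poisson, and binomial.

All the lower bounds come from Theorem~\ref{thm:lower}. Roughly, a sampler needs one
evaluation for each independent logarithm in the large deviation rate function, and one
more. To prove this, we certify the probability of a rare event by finitely many
executions. We then perturb the exponential function of a nonstandard real field, keeping
those executions and the first-order theory intact. If the sampler is too cheap, the
perturbation changes the rate function, which is a contradiction.

The perturbation rests on Ax's theorem~\cite{Ax}, which Bianconi~\cite{Bianconi} used to
prove nondefinability results for the sine and the exponential. Different exponentials on
one ordered field were constructed in~\cite{KK,KS}, and~\cite{BG} applies Ax's theorem to
residue fields. Our constructions build on the random weights and discrete repair
of~\cite{Greaves} and on the piecewise constant squeezes of~\cite{Devroye2026}.

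Throughout, $\Gam(a)$ has shape $a>0$ and scale one, $\Pois(\mu)$ has mean $\mu>0$, and
$\Bin(N,p)$ has $N\geq1$ trials. We write $\phi$ for the standard normal density and $C$
for positive constants that do not depend on the parameters.

\section{Preliminaries}

\subsection{Samplers and Their Cost}\label{sec:model}

A \emph{sampler} is a finite loop-free program on exact real numbers. It reads a fixed
number of independent uniforms on $(0,1)$ and a vector $c$ of \emph{set-up values} of fixed
length. It may use
\begin{enumerate}
\item real constants, $+,-,\times,/$, square roots, and branches on comparisons;
\item $\arctan$, and $\sin,\cos,\tan$ on a bounded interval fixed with the program;
\item at most one floor per execution, besides a final rounding of the output;
\item $\exp$ and $\log$, each evaluation of which is a \emph{call}.
\end{enumerate}
An execution that attempts an undefined operation returns nothing. The \emph{cost} of the
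sampler is the largest number of calls in an execution. We say that a family \emph{has cost
$m$} if both of the following hold:
\begin{itemize}
\item one sampler of cost $m$ generates every member, with $c$ equal to its parameter vector;
\item no sampler of smaller cost generates every member, even if $c$ is an arbitrary
function of the parameters.
\end{itemize}
The discrete samplers of~\cite{Greaves} round one random quantity. Their other floors
depend only on the parameters and count as set-up values.

\subsection{Acceptance-Complement with One Density Evaluation}

A Gaussian proposal would use up a call, so we run the acceptance-complement
method~\cite{KP} with an algebraic proposal. On $\R^n$, put
\[
q_0(z)=\prod_{i=1}^n\frac1{4(1+|z_i|)^{3/2}}.
\]
Under $q_0$, the coordinates are independent copies of $\pm(U^{-2}-1)$ with a fair sign.

\begin{lemma}[One evaluation]\label{lem:one}
Let $f$ range over a family of probability densities on $\R^n$, each with an associated
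number $\sigma$. Suppose that $f(z)\leq C\prod_i(1+z_i^2)^{-1}$ for large $\sigma$. Suppose
also that, as $\sigma\to\infty$, $f$ converges to a positive continuous function
$f_\infty$, uniformly on compact sets and over the family. Then there are a constant
$\sigma_0$ and a fixed loop-free procedure that, whenever $\sigma\geq\sigma_0$, draws from
$f$ using uniforms, arithmetic, comparisons, and one evaluation of $f$.
\end{lemma}

\begin{proof}
By dominated convergence, $f_\infty$ is a density. Let $8\gamma$ be its minimum on
$[0,1]^n$, and put $r=4\gamma\1_{[0,1]^n}$. The ratios $f/q_0$ and $f_\infty/q_0$ vanish
uniformly at infinity, so $f/q_0\to f_\infty/q_0$ uniformly on $\R^n$. For the same reason,
there is a step function $q_1\geq0$ on finitely many boxes with
$|f_\infty-r-q_1|\leq\gamma q_0$. Then $\int q_1\leq1-3\gamma$, and for large $\sigma$,
\[
0\leq f-r\leq q_1+2\gamma q_0\leq q:=q_1+\Bigl(1-\int q_1\Bigr)q_0.
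\]
The density $q$ is a fixed finite mixture that can be sampled by arithmetic and
comparisons. Draw $Z\sim q$ and return it with probability $(f(Z)-r(Z))/q(Z)$. Otherwise,
which happens with probability $\int r$, return a uniform point of $[0,1]^n$. The output
has density $(f-r)+r=f$.
\end{proof}

We write $\textsc{Draw}(f)$ for this procedure.

\subsection{Integral Representations}

For $|\theta|<\pi$ and $0<x<1$, put $L(\theta)=\log(\theta/\sin\theta)$ and
\[
\Phi(\theta)=1-\theta\cot\theta+L(\theta),\qquad
\Phi_x(\theta)=L(\theta)-xL(x\theta)-(1-x)L((1-x)\theta).
\]
Set both functions to $+\infty$ for $|\theta|\geq\pi$. The weights in~\cite{Greaves} come
from the following two identities, valid for $a>0$ and for integers $0<k<N$ with $x=k/N$:
\begin{equation}\label{eq:identities}
G(a):=\frac{(a/e)^a}{\Gamma(a+1)}=\frac1{2\pi}\int_\R e^{-a\Phi(\theta)}\dd\theta,
\qquad
\binom Nk x^k(1-x)^{N-k}=\frac1{2\pi}\int_\R e^{-N\Phi_x(\theta)}\dd\theta.
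\end{equation}
The first is in Temme~\cite[Section~3.6.3]{Temme}. The second is due to Mallows;
see~\cite[Eq.~(1.2)]{EIS}.

\section{A General Lower Bound}\label{sec:lower}

Let $J$ be an open interval and let $\xi:\R\to\R^d$ be affine. Take $\nu\geq1$, distinct
real numbers $\alpha_1,\dots,\alpha_\nu\notin J$, and real polynomials $b_0,\dots,b_\nu$.
Put
\begin{equation}\label{eq:rate}
I(x)=b_0(x)+\sum_{j=1}^\nu b_j(x)\ell_j(x),\qquad \ell_j(x)=\log|x-\alpha_j|.
\end{equation}
Random vectors $X_1,X_2,\dots$ \emph{have rate $I$ along $\xi$} if, for each $x\in J$, the
lower and upper limits as $N\to\infty$ of
\[
\frac1N\log\Pp\{\|X_N-\xi(x)\|\leq\varepsilon\}
\]
both tend to $-I(x)$ as $\varepsilon\downarrow0$.

Fix a sampler of cost $m$, without final rounding, whose outputs at set-up values
$c_1,c_2,\dots$ have this rate. Let $K$ be the value of its floor, with $K=0$ if no floor is
executed. ``Definable'' will refer to the o-minimal structure
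\[
\mathcal R=(\R,+,\times,<,\sin|_{[-1,1]},\exp);
\]
see~\cite{DMM,Dries}. The floor is not definable, and our first step is to control its range.

\begin{lemma}[Range of the floor]\label{lem:range}
The sampler can be modified, without changing the rate or increasing the cost, so that for
large $N$ the variable $K$ lies in a set of at most $e^{N^3}$ integers, except with
probability $O(e^{-N^2})$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:range}.
\end{proof}

We work with the modified sampler from now on, and let $n$ be its number of uniforms.

\subsection{Certificates}

Let $\rho(u)$ be the argument of the floor on input $u$, or zero if there is none. Given
$c,x,\varepsilon$, let $A(x)$ be the set of $(\kappa,u)\in\R\times(0,1)^n$ such that
$\kappa\leq\rho(u)<\kappa+1$ and the sampler, run with $\kappa$ in place of the floor,
returns a point within $\varepsilon$ of $\xi(x)$. For an integer $\kappa$, the fiber
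$A(x)_\kappa$ is the event $\{K=\kappa,\ \|X-\xi(x)\|\leq\varepsilon\}$. Membership in
$A(x)$ has the form
\begin{equation}\label{eq:membership}
\exists y\in\R^m:\quad
(c,x,\varepsilon,\kappa,u,y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\in S,
\end{equation}
where $S$ is definable without $\exp$. Here $y_j$ is the argument of the $j$th call if that
call is an exponential, its value if it is a logarithm, and zero if it is not made. We call
the $y_j$ the \emph{exponents} of $(\kappa,u)$.

Fix positive integers $R_0,\dots,R_n$, one for each coordinate of $(\kappa,u)$. We define a
\emph{certificate of weight $w>0$} recursively. A subset of $\R^0$ has one if it is
nonempty and $w\leq1$. For a set whose first coordinate is the one numbered $i$, a
certificate consists of
\begin{itemize}
\item a \emph{spacing} $t>0$ and $R_i+1$ values of that coordinate, pairwise at least $t$ apart;
\item a certificate of weight $w/t$ for the fiber over each of these values.
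\end{itemize}
Thus a certificate involves a fixed finite number of points of the set, its \emph{leaves}.

\begin{lemma}[Certificates and measure]\label{lem:cert}
The $R_i$ can be chosen so that the following hold for all $c,x,\varepsilon$.
\begin{enumerate}
\item If $A(x)$ has a certificate of weight $w$ with first spacing at least one, or if
$A(x)_\kappa$ has a certificate of weight $w$ for an integer $\kappa$, then
$\Pp\{\|X-\xi(x)\|\leq\varepsilon\}\geq w/2$.
\item Every Borel subset of $(0,1)^n$ of measure at least $v>0$ has a certificate of weight
$v/(C\log^n(2/v))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $R_n,\dots,R_0$ in this order. The values of coordinate $i$ whose fiber has a
certificate of a given weight form a definable family of subsets of $\R$. Let $R_i$ bound
their number of components. Among $R_i+1$ such values with spacing $t$, two share a
component, which therefore contains a closed interval of length $t$. Induction and Fubini's
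theorem show that a fiber with a certificate of weight $w$ has measure at least $w$. A
closed interval of length $t\geq1$ contains at least $t/2$ integers, and the first claim
follows.

For the second, discard the fibers of measure below $v/2$, and sort the others into
$O(\log(2/v))$ dyadic classes. One class gives a set of first coordinates of length $l$,
with fibers of measure at least $v'\geq v/2$, such that $lv'\geq v/(C\log(2/v))$. A greedy
choice finds $R_1+1$ of these coordinates with spacing $l/(4R_1)$. Apply induction to their
fibers.
\end{proof}

Now pass to a $(2^{\aleph_0})^+$-saturated nonstandard extension, with real field $\sR$.
Fix an infinite integer $N$ and take $c=c_N$. We write $y=o(z)$ if $y/z$ is infinitesimal,
and $\st$ for the standard part. Define
\[
\fr(y)=\st(y-\lfloor y\rfloor)+\Q\in\R/\Q,\qquad
\Pi(y)=\bigl(\fr(y),\fr(y/N)\bigr).
\]
These maps are additive, hence $\Q$-linear, and they vanish on infinitesimals.

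Given a finite set $S_0$ of integers of $\sR$, let $\Cert(x,w)$ be the first-order statement
that $A(x)$ has a certificate of weight $w$ with first spacing at least one, or that
$A(x)_\kappa$ has a certificate of weight $w$ for some $\kappa\in S_0$. The next lemma
provides nearly optimal certificates whose leaves look like a single execution under $\Pi$.

\begin{lemma}[Localization]\label{lem:local}
There are a nondegenerate compact interval $J_0\subset J$, a finite set $S_0$, and positive
infinitesimals $\varepsilon,\delta$ such that
\begin{equation}\label{eq:sentence}
\forall x\in{}^*J_0\ \ \forall w>0:\qquad
\Cert(x,w)\ \Longrightarrow\ \log w\leq-NI(x)+N\delta.
\end{equation}
Moreover, for each real $x\in J_0$, there is a certificate witnessing $\Cert(x,w)$ with
$\log w=-NI(x)+o(N)$ such that the $\Q$-span $Y$ of the exponents of all its leaves
satisfies $\dim_\Q\Pi(Y)\leq m$.
\end{lemma}

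\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{Perturbing the Exponential}

Let $\mathsf k\subset\CC$ be the common kernel of all derivations $\partial$ of $\CC$ that
satisfy $\partial e^y=e^y\partial y$ for every $y$. This field is
countable~\cite[Theorem~1.1 and Remark~3.4]{Kirby}.

\begin{lemma}[Perturbation]\label{lem:twist}
Let $\Mo$ be an elementary substructure of $\sR$, in the language of $\mathcal R$, that
contains $\mathsf k\cap\R$. Let $\eta>0$ be infinitesimal and let $Z\in\{1,N\}$. Suppose
that $h:\sR\to\Q$ is $\Q$-linear and vanishes on $\Mo$ and on every $y=o(Z)$. Put
\[
g=\eta Zh,\qquad \exp_g(y)=\exp(y+g(y)).
\]
Then $\exp_g$ has inverse $\log-\,g\circ\log$. Every first-order sentence with parameters in
$\Mo$ that holds in $\sR$ still holds when $\exp$ is replaced by $\exp_g$ and the other
operations are unchanged.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:twist}.
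\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that $b_1,\dots,b_\nu$ in \eqref{eq:rate} are linearly independent over $\Q$. If the
outputs of a sampler without final rounding have rate $I$ along $\xi$ for some sequence of
set-up values, then its cost is at least $\nu+1$.
\end{theorem}

\begin{proof}
Take a countable elementary substructure $\Mo$ that contains $\mathsf k\cap\R$ and the
finitely many parameters of \eqref{eq:sentence}, including $N$. Choose a real $x\in J_0$
such that
\begin{enumerate}
\item[(a)] the numbers $b_1(x),\dots,b_\nu(x)$ are linearly independent over $\Q$;
\item[(b)] $\fr(\ell_1(x)),\dots,\fr(\ell_\nu(x))$ are linearly independent modulo $\fr(\Mo)$;
\item[(c)] $\fr(I(x))\notin\fr(\Mo)$.
\end{enumerate}
Only countably many $x$ are excluded. Indeed, a nontrivial rational combination of the $b_j$
is a nonzero polynomial. The function $I$ and the nontrivial rational combinations of the
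$\ell_j$ are analytic, and continuation around the $\alpha_j$ shows that they are not
constant. They therefore take values in a given countable set only countably often.

Take $w$ and $Y$ from Lemma~\ref{lem:local}. Choose a positive infinitesimal $\delta'$ with
$\log w\geq-NI(x)-N\delta'$, and put $\eta=\sqrt{\delta+\delta'}$. Let $h$ be any map as in
Lemma~\ref{lem:twist} that also vanishes on $Y$. Then $\exp_g=\exp$ on $Y$. By
\eqref{eq:membership}, the same certificate witnesses $\Cert(x,w)$ in the perturbed
structure. The sentence \eqref{eq:sentence} also holds there, with each logarithm replaced
by $\log-\,g\circ\log$. Hence
\[
\log w-g(\log w)\leq-NI(x)+N\sum_{j=1}^\nu b_j(x)g(\ell_j(x))+N\delta.
\]
Applying this to both $h$ and $-h$ gives
\begin{equation}\label{eq:key}
Z\,\Bigl|\frac{h(\log w)}N+\sum_{j=1}^\nu b_j(x)h(\ell_j(x))\Bigr|\leq\eta.
\end{equation}

For $Z=1$, take standard parts in \eqref{eq:key}. Since $h$ has rational values, (a) gives
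$h(\ell_j(x))=0$ for all $j$. For $Z=N$, the sum vanishes because $\ell_j(x)=o(N)$, so
$h(\log w)=0$. These conclusions hold for every $\Q$-linear functional that vanishes on
$Y+\Mo+o(Z)$. Therefore
\[
\ell_j(x)\in Y+\Mo+o(1)\quad(1\leq j\leq\nu),\qquad \log w\in Y+\Mo+o(N).
\]
Applying $\Pi$, we see that $\Pi(Y)+\Pi(\Mo)$ contains the $\nu$ vectors
$(\fr(\ell_j(x)),0)$ and a vector with second coordinate $-\fr(I(x))$. As $N\in\Mo$, we
have $\Pi(\Mo)\subseteq\fr(\Mo)^2$. By (b) and (c), these $\nu+1$ vectors are independent
modulo $\Pi(\Mo)$. Thus $\nu+1\leq\dim_\Q\Pi(Y)\leq m$.
\end{proof}

Excluding the final rounding loses nothing below. For a continuous law it is almost surely
not executed. For the discrete laws we divide the output by $N$, so deleting that rounding
moves $X_N$ by at most $1/N$ and preserves the rate.

\section{Gamma, Beta, and Dirichlet One-Liners}\label{sec:gamma}

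For $a>0$, write $\lambda=1+s/\sqrt a$ and $\theta=t/\sqrt a$, and define
\begin{equation}\label{eq:fa}
f_a(s,t)=\frac{e^{-a(\lambda-1-\log\lambda+\Phi(\theta))}}{2\pi\lambda}
=\frac1{2\pi\lambda}\Bigl(\frac{\lambda\sin\theta}\theta\Bigr)^a
e^{-a(\lambda-\theta\cot\theta)}
\end{equation}
for $\lambda>0$ and $|\theta|<\pi$, with $f_a=0$ elsewhere. By \eqref{eq:identities}, $f_a$
is a density under which $a+\sqrt a\,s$ is $\Gam(a)$. The logarithm in the density and the
logarithm in the weight have merged into one.

\begin{lemma}[Gamma envelope]\label{lem:gamma}
For each fixed $j$, the product densities $f_{a_1}\otimes\dots\otimes f_{a_j}$ satisfy the
hypotheses of Lemma~\ref{lem:one} with $\sigma=\min_i a_i$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:gamma}.
\end{proof}

For $0<\alpha<1$, we use the sampler of~\cite{GreavesBelowOne}, rewritten in terms of two
independent standard exponentials $E,E'$. Put $\beta=1-\alpha$. With probability $\beta$,
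let $R=e^{-E/\alpha}$ and $P=R/(1+R)$; otherwise let $R=e^{-E/\beta}$ and $P=1/(1+R)$. With
probability
\[
P+\frac{\sin\pi\alpha}{\pi\alpha\beta}(\beta-P)\max(P,1-P),
\]
let $B$ be uniform on $(0,P)$; otherwise let it be uniform on $(P,1)$. Then
$E'B\sim\Gam(\alpha)$. Given $E$ and $E'$, this takes one call.

Fix $d\geq1$. Choose an integer $a_0$ such that \textsc{Draw} applies to every product of at
most $d+1$ factors $f_a$ with $a\geq a_0$, and put $n_0=d(a_0+2)$.

\begin{algorithm}[H]
\caption{Independent $\Gam(a_1),\dots,\Gam(a_d)$ variates}\label{alg:gamma}
\begin{algorithmic}[1]
\State Apply \textsc{Draw} to the product of $f_{n_0}$ and all $f_{a_i}$ with $a_i\geq a_0$
\State Read off $X_0\sim\Gam(n_0)$ and the $X_i\sim\Gam(a_i)$ with $a_i\geq a_0$
\State Multiply $X_0$ by the spacings of $n_0-1$ uniforms to obtain $E_1,\dots,E_{n_0}$
\For{each $i$ with $a_i<a_0$}
\State Write $a_i=j+\alpha$, with $j$ an integer and $0\leq\alpha<1$, by comparisons
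\State $X_i\gets$ the sum of $j$ unused $E$'s
\State If $\alpha>0$, add to $X_i$ a $\Gam(\alpha)$ variate made from two unused $E$'s
\EndFor
\State \textbf{return} $(X_1,\dots,X_d)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Gamma, beta, and Dirichlet]\label{thm:gamma}
In the model of Section~\ref{sec:model}, the gamma family has cost $2$, the beta family has
cost $3$, and the Dirichlet family with $d\geq2$ components has cost $d+1$.
\end{theorem}

\begin{proof}
The $E_j$ are independent standard exponentials~\cite[Chapter~V]{Devroye1986}, so
Algorithm~\ref{alg:gamma} is exact. Its length is bounded in terms of $d$. By
\eqref{eq:fa}, evaluating the product takes one logarithm for each $a_i\geq a_0$ and one
exponential in all. The factor $f_{n_0}$ needs no logarithm, since $n_0$ is a fixed integer.
Each $a_i<a_0$ takes at most one further call. The total is at most $d+1$, and dividing by
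$\sum_{i=1}^dX_i$ gives the Dirichlet law.

For the lower bounds, Cram\'er's theorem shows that $\Gam(N)/N$ has rate $x-1-\log x$ along
$\xi(x)=x$. Theorem~\ref{thm:lower} applies with $\nu=1$. Next, take positive numbers
$\beta_1,\dots,\beta_d$ that are linearly independent over $\Q$. Choose a segment in the
open simplex with coordinates $\xi_j(x)=e_j(x-\alpha_j)$, where the $e_j$ are nonzero and
the $\alpha_j$ are distinct. By Stirling's formula, the Dirichlet laws with parameters
$N\beta_j$ have rate
\[
I(x)=\text{constant}-\sum_{j=1}^d\beta_j\log|x-\alpha_j|
\]
along $\xi$. Theorem~\ref{thm:lower} applies with $\nu=d$. The beta family is the case $d=2$.
\end{proof}

\section{Discrete One-Liners}\label{sec:discrete}

Let $(\pi_k)$ be the $\Pois(\mu)$ law, or the $\Bin(N,p)$ law with $0<p<1$ and $\mu=Np$. Put
\[
(V(k),\Psi_k)=
\begin{cases}
(k,\ k\Phi),&\text{Poisson},\\
(k(N-k)/N,\ N\Phi_{k/N}),&\text{binomial},
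\end{cases}
\qquad\sigma^2=V(\mu).
\]
Let $D$ be the Cram\'er transform of the law, determined by $D(\mu)=D'(\mu)=0$ and
$D''=1/V$. For $k$ in the support, define
\[
F_k(t)=
\begin{cases}
\dfrac{\exp\{-D(k)-\Psi_k(t/\sqrt{V(k)})\}}{2\pi\sqrt{V(k)}},&V(k)>0,\\[3mm]
e^{-D(k)}\phi(t),&V(k)=0.
\end{cases}
\]
Put $F_k=0$ for other integers. By \eqref{eq:identities}, $\int F_k=\pi_k$. Hence
\begin{equation}\label{eq:fdiscrete}
f(s,t)=\sigma F_{\lfloor\mu+\sigma s\rfloor}(t)
\end{equation}
is a density under which $\lfloor\mu+\sigma s\rfloor$ has law $(\pi_k)$. The logarithms
merge again. When $V(k)>0$, $|\theta|<\pi$, and $x=k/N$ in the binomial case,
\begin{equation}\label{eq:merge}
D(k)+\Psi_k(\theta)=
\begin{cases}
\mu-k\theta\cot\theta+k\log\dfrac{k\theta}{\mu\sin\theta},&\text{Poisson},\\[3mm]
k\log\dfrac{\sin x\theta}{p\sin\theta}
+(N-k)\log\dfrac{\sin(1-x)\theta}{(1-p)\sin\theta},&\text{binomial}.
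\end{cases}
\end{equation}

\begin{lemma}[Discrete envelope]\label{lem:discrete}
The densities \eqref{eq:fdiscrete} satisfy the hypotheses of Lemma~\ref{lem:one}. For the
resulting $\sigma_0$, there is an integer $M$ such that
\[
F_k(t)\leq\frac{q_0(t)}{k(k+1)},\qquad k>M,\quad t\in\R,
\]
whenever $\sigma<\sigma_0$ and, in the binomial case, $p\leq1/2$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:discrete}.
\end{proof}

In the binomial case with $\sigma<\sigma_0$ and $p>1/2$, we run the following algorithm at
$1-p$ and subtract its output from $N$. The cases $p\in\{0,1\}$ need no calls.

\begin{algorithm}[H]
\caption{Poisson and binomial sampler}\label{alg:discrete}
\begin{algorithmic}[1]
\If{$\sigma\geq\sigma_0$}
\State $(s,t)\gets\textsc{Draw}(f)$; \textbf{return} $\lfloor\mu+\sigma s\rfloor$
\EndIf
\State Draw uniforms $U,U'$ and $t\sim q_0$ independently; $K\gets\lfloor1/U\rfloor$
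\If{$K>M$ and $U'q_0(t)\leq K(K+1)F_K(t)$}
\State \textbf{return} $K$
\EndIf
\State \textbf{return} a draw from $\{0,\dots,M\}$ with weights $\pi_k/\pi_0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Poisson and binomial]\label{thm:discrete}
In the model of Section~\ref{sec:model}, the Poisson family has cost $2$ and the binomial
family has cost $3$. The binomial cost is still $3$ when $p\in(0,1)$ is fixed.
\end{theorem}

\begin{proof}
For $\sigma\geq\sigma_0$, Algorithm~\ref{alg:discrete} is exact by Lemma~\ref{lem:one}, and
its only intermediate rounding occurs in the evaluation of $f$. For $\sigma<\sigma_0$, each
$k>M$ is proposed and accepted with probability $\int F_k=\pi_k$, and the last line supplies
the remaining mass. The weights on that line are rational functions of the parameters. Thus
an execution evaluates at most one $F_k$ and makes no other call. By \eqref{eq:merge}, this
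takes two calls for Poisson and three for binomial. When $V(k)=0$, it takes at most two.

By Cram\'er's theorem, $\Pois(N)/N$ and $\Bin(N,p)/N$ have rates
\[
x\log x-x+1
\qquad\text{and}\qquad
x\log\frac xp+(1-x)\log\frac{1-x}{1-p}.
\]
Apply Theorem~\ref{thm:lower} with $b_1=x$ in the first case and with $(b_1,b_2)=(x,1-x)$
in the second.
\end{proof}

\begin{remark}\label{rem:two}
With two intermediate roundings and arbitrary set-up values, $\Bin(N,1/2)$ needs no calls.
Use G\"odel's coding of finite sequences: for $B=2^NN!$, the Chinese remainder theorem gives
an integer $T$ with $T\bmod(1+(k+1)B)=\binom Nk$ for $0\leq k\leq N$. Given $N,B,T$, and
$2^{-N}$, two floors evaluate the density $\sigma\pi_{\lfloor\mu+\sigma s\rfloor}$. This
density is a marginal of \eqref{eq:fdiscrete}, so Lemma~\ref{lem:one} applies for large
$N$. A finite table covers the other $N$. Theorem~\ref{thm:lower} therefore does not extend
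to two roundings.
\end{remark}

\section{One-Liners Without Trigonometric Functions}\label{sec:notrig}

The trigonometric functions in \eqref{eq:identities} come from contours in the complex
plane. One more integration variable removes them and keeps the integrand positive.

\begin{lemma}[Exponential weight]\label{lem:weight}
Let $\psi(x)=e^x-1-x$ and $\chi(y)=2/\{y(y^2+4\pi^2)\}$. For $a>0$,
\begin{equation}\label{eq:newweight}
\frac{(a/e)^a}{\Gamma(a+1)}=\int_0^\infty\!\!\int_\R e^{-a\tau}\chi(\tau+\psi(x))\dd x\dd\tau.
\end{equation}
With $\tau=t^2/(2a)$, put $W_a(t,z)=e^{-t^2/2}\,\tau\,\chi(\tau+\psi(\sqrt{2\tau}\,z))$,
extended continuously to $t=0$. Then
\[
\int_{\R^2}W_a=\sqrt a\,G(a),\qquad 0\leq W_a(t,z)\leq\frac{Ce^{-t^2/2}}{1+z^2},
\]
and $W_a(t,z)\to e^{-t^2/2}/\{2\pi^2(1+z^2)\}$ uniformly on compact sets as $a\to\infty$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:weight}.
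\end{proof}

\begin{theorem}[No trigonometric functions]\label{thm:notrig}
The gamma, Poisson, and binomial families have samplers of cost at most $5$, $3$, and $6$,
respectively, that use no trigonometric function and no set-up values other than the
parameters.
\end{theorem}

\begin{proof}
For gamma, replace \eqref{eq:fa} by $\lambda^{-1}e^{-a(\lambda-1-\log\lambda)}W_a(t,z)$.
Evaluating this density takes one logarithm, one exponential inside $\psi$, and one final
exponential. Lemma~\ref{lem:weight} and Appendix~\ref{app:gamma} give the hypotheses of
Lemma~\ref{lem:one}, which covers all shapes $a\geq a_1$ for some integer $a_1$. For
$a<a_1$, the beta--gamma identity shows that a $\Gam(a+a_1)$ variate multiplied by
\[
\exp\Bigl(-\sum_{j=0}^{a_1-1}\frac{E_j}{a+j}\Bigr)
\]
is $\Gam(a)$, where the $E_j$ are independent standard exponentials. We obtain these by
splitting $-\log(U_1\cdots U_{a_1})$ with uniform spacings. This adds two calls.

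For the discrete laws and $V(k)>0$, we have $\pi_k=e^{-D(k)}G(k)$ and
$\pi_k=e^{-D(k)}G(k)G(N-k)/G(N)$, respectively. Euler's integral gives
$1/G(N)=\sqrt N\int_\R e^{-N\psi(v/\sqrt N)}\dd v$. We may therefore replace $F_k$ by
\[
\frac{e^{-D(k)}}{\sqrt{V(k)}}W_k(t,z)
\qquad\text{and}\qquad
\frac{e^{-D(k)}}{\sqrt{V(k)}}W_k(t,z)W_{N-k}(t',z')e^{-N\psi(v/\sqrt N)}.
\]
When $V(k)=0$, use $e^{-D(k)}$ times a product of Cauchy densities. The function
$N\psi(v/\sqrt N)$ is at least $\min(v^2,|v|)/C$ and tends locally uniformly to $v^2/2$.
Together with Lemma~\ref{lem:weight}, this lets us repeat the proof of
Lemma~\ref{lem:discrete} with the new auxiliary variables in place of $t$, so
Algorithm~\ref{alg:discrete} applies. It uses one or two logarithms in $D$, one or three
evaluations of $\psi$, and one final exponential.
\end{proof}

\section{Conclusion}

For samplers with one intermediate rounding, the large deviation rate determines how many
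exponentials and logarithms the gamma, Poisson, binomial, beta, and Dirichlet families
require. In particular, the binomial family is strictly more expensive than the Poisson
family. Our samplers optimize this count alone. They use more than three uniforms, their
constants come from compactness arguments, and we make no claim about their practical speed.
The exact costs without trigonometric functions remain open; for Poisson the answer is two
or three.

\appendix

\section{Lower Bound Proofs}

\subsection{Range of the Floor}\label{app:range}

We use cell decomposition~\cite{Dries} and the following standard estimate~\cite{YC}. In a
definable family of subsets of $[0,1]^n$ of dimension less than $n$, each member meets
$O(B^{n-1})$ cubes of the grid of mesh $1/B$. The implied constants below depend only on the
program.

\begin{proof}[Proof of Lemma~\ref{lem:range}]
Let the original sampler use $n$ uniforms, and let $\rho(u)$ be the argument of its floor.
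Uniformly in $c$, there is a definable open set $\Omega\subseteq(0,1)^n$, with complement of
dimension less than $n$, on which the computation of $\rho$ has locally constant branches,
and intermediate values that are $C^1$ and of locally constant sign. On $\Omega$, the chain
rule computes $\nabla\rho$ from these values without further calls. (A square root that
vanishes locally has derivative zero.)

Add $B=\lceil e^{N^2}\rceil$ to the set-up values and draw a further uniform $U_0$. The
modified sampler computes $\nabla\rho$. If some $|\partial_i\rho|$ exceeds $B^3$, it skips
the floor and uses $\rho-U_0$ in its place.

We first compare the probabilities that the two samplers return a point of a given ball. Fix
$i$ and all coordinates except $u_i$. Let $T$ be the set of $u_i$ for which $u\in\Omega$ and
$i$ is the least index with $|\partial_i\rho|>B^3$. It is a union of $O(1)$ points and
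intervals on which $\partial_i\rho$ is monotone and of constant sign. Let $\mu_1$ be the
image of Lebesgue measure on $T$ under $u_i\mapsto(u_i,\rho-\lfloor\rho\rfloor)$, and let
$\mu_2$ be Lebesgue measure on $T\times[0,1)$. Change variables to $\rho$ and apply the
second mean value theorem to the monotone factor $1/|\partial_i\rho|\leq B^{-3}$. This shows
that $\mu_1$ and $\mu_2$ differ by $O(B^{-3})$ on every axis-parallel rectangle.

The pairs $(u_i,u_0)$ for which the modified sampler returns a point of the ball form a
definable set. Its $\mu_1$- and $\mu_2$-measures are the contributions of $T$ to the old and
new probabilities. Its boundary meets $O(B)$ squares of the grid of mesh $1/B$, so these
measures differ by
\[
O(B^2\cdot B^{-3}+B\cdot B^{-2})=O(1/B).
\]
Integrating and summing over $i$ gives an error $O(e^{-N^2})$, which does not affect the
rate.

Now take the grid of mesh $B^{-3}$ in $(0,1)^n$. The cubes that meet the boundary of
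$\Omega$, or that of $\{u\in\Omega:\max_i|\partial_i\rho|\leq B^3\}$, have total volume
$O(B^{-3})$. On any other cube, either the floor is skipped throughout or $\rho$ varies by at
most $n$. On these cubes $K$ takes at most $(n+2)B^{3n}\leq e^{N^3}$ values for large $N$.
\end{proof}

\subsection{Localization}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $P_\kappa(x,\varepsilon)=\Pp\{K=\kappa,\ \|X_N-\xi(x)\|\leq\varepsilon\}$. For real
$x\in J$, call a triple $(\cK,v,\varepsilon)$ \emph{good} if $\cK$ is a nonempty hyperfinite
set of integers, $\varepsilon>0$ is infinitesimal, and
\[
v\geq e^{-2N^3},\qquad P_\kappa(x,\varepsilon)\geq v\quad(\kappa\in\cK),\qquad
v|\cK|\geq e^{-NI(x)-o(N)}.
\]
Below, ``finite'' means of standard finite size.

\emph{Every $x$ has a good triple.} For each standard $j\geq1$, the rate assumption gives
$\Pp\{\|X_N-\xi(x)\|\leq1/j\}\geq e^{-N(I(x)+1/j)}$. By overspill this holds for some
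infinite $j$; take $\varepsilon=1/j$. By Lemma~\ref{lem:range}, the integers with
$P_\kappa(x,\varepsilon)<e^{-2N^3}$ contribute $O(e^{-N^2})$ in total. The others fall into
$O(N^3)$ dyadic classes, and the class of greatest total probability gives a good triple.

\emph{Choice of $J_0$ and $S_0$.} We arrange that each real $x\in J_0$ has a good triple in
which $\cK$ is either infinite or a singleton contained in $S_0$. If every $x\in J$ has a
good triple with $\cK$ infinite, any $J_0$ will do. Otherwise let $x_0$ have none, and put
\[
H_j=\{\kappa:P_\kappa(x_0,1/j)\geq e^{-N(I(x_0)+1/j)}\}.
\]
If $|H_j|\geq j$ for every standard $j$, overspill gives a good triple for $x_0$ with $\cK$
infinite. Hence $H_j$ is finite for some standard $j$, and we let $S_0=H_j$. Choose $J_0$
around $x_0$ so that $\|\xi(x)-\xi(x_0)\|$ and $|I(x)-I(x_0)|$ are less than $1/(2j)$ on
$J_0$. If a good triple for $x\in J_0$ has $\cK$ finite, then $v\geq e^{-NI(x)-o(N)}$. Any
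$\kappa\in\cK$ then belongs to $S_0$, and $\{\kappa\}$ can replace $\cK$.

\emph{Choice of $\varepsilon$ and $\delta$.} Choose such a triple for each real $x\in J_0$.
By saturation, one infinitesimal $\varepsilon$ exceeds the radii of all these triples. They
remain good with this radius. Each $x\in{}^*J_0$ has a standard part in $J$, and the rate
assumption at that point shows that
\[
\frac1N\log\bigl(2\,\Pp\{\|X_N-\xi(x)\|\leq\varepsilon\}\bigr)+I(x)
\]
is less than every positive real number. Its internal supremum over ${}^*J_0$ is therefore
bounded by a positive infinitesimal $\delta$. The first part of Lemma~\ref{lem:cert} now
gives \eqref{eq:sentence}.

\emph{The localized certificate.} Fix a real $x\in J_0$ and its triple. Take an infinite
integer $Q\leq N$, with $Q^{4m}\leq|\cK|$ if $\cK$ is infinite. Divide $[0,1)^{2m}$ into
cubes of side $1/Q$. For each $\kappa\in\cK$, partition $A(x)_\kappa$ according to the cube
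that contains the fractional parts of
\[
(y_1,\dots,y_m,\ y_1/N,\dots,y_m/N).
\]
Some part has measure at least $v/Q^{2m}$. One cube serves in this way for a set
$\cK'\subseteq\cK$ with $|\cK'|\geq|\cK|/Q^{2m}$. Since $\log(1/v)\leq2N^3$, the second part
of Lemma~\ref{lem:cert} gives each of the corresponding parts a certificate of one common
weight $ve^{-o(N)}$.

If $\cK$ is a singleton in $S_0$, this is the required certificate. Otherwise $\cK'$ is
infinite, and it contains $R_0+1$ integers with spacing
$\lfloor|\cK'|/(R_0+1)\rfloor\geq1$. Their certificates combine into one for $A(x)$. In both
cases the weight satisfies $w\geq v|\cK|e^{-o(N)}$, so \eqref{eq:sentence} gives
$\log w=-NI(x)+o(N)$. All leaves belong to the same cube of infinitesimal side. Hence, for
each $j$, $\Pi(y_j)$ is the same at every leaf, and $\dim_\Q\Pi(Y)\leq m$.
\end{proof}

\subsection{Perturbation}\label{app:twist}

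Let $T$ be the theory of $\mathcal R$, and let $T_0$ be the theory of the real ordered field
with both $\sin$ and $\exp$ restricted to $[-1,1]$. We use four known results.
\begin{enumerate}
\item[(F1)] $T_0$ is model complete~\cite{Dries1988,Wilkie}.
\item[(F2)] $T$ is model complete. A model of $T_0$ with a function $E$ is a model of $T$ if
$E$ is an increasing isomorphism from the additive group onto the positive multiplicative
group, extends the restricted exponential, and satisfies $E(y)>y^j$ for $y>j^2$ and every
integer $j\geq1$. This is the theorem of van den Dries and
Speissegger~\cite[Theorem~B]{DS}, with its axiomatization, for the theory $T_0$, which is
polynomially bounded with rational exponents; see also~\cite[Section~5]{Freni}.
\item[(F3)] Let $\Gamma$ be the value group of $\sR$ for its natural valuation. In the
language of restricted analytic functions, $\sR$ embeds elementarily over $\R$ in the Hahn
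field $\Hh=\R((t^\Gamma))$, where analytic functions are evaluated by Taylor expansion. The
embedding can be chosen to map any given section of the valuation onto the
monomials~\cite[Sections~2--3]{DMM}.
\item[(F4)] If $y_1,\dots,y_j\in\CC$ are linearly independent over $\Q$ modulo
$\mathsf k$, then the K\"ahler differentials $\omega(y_i)=e^{-y_i}d(e^{y_i})-dy_i$ are
linearly independent in $\Omega_{\CC/\mathsf k}$. This is the main step in Ax's
theorem~\cite{Ax}; see~\cite[Fact~6.4]{Kirby}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:twist}]
We have $g(y)=o(y)$ for $y\neq0$, and $g\circ g=0$ because $\eta Z=o(Z)$. Thus
$y\mapsto y+g(y)$ is an increasing additive bijection with inverse $y\mapsto y-g(y)$. It
follows that $\exp_g$ is an increasing isomorphism with the stated inverse. It satisfies the
growth condition in (F2). For positive infinite $y$, use $\exp_g(y)>e^{y/2}$. For finite
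$y$, take standard parts and use $e^a>a^j$ for real $a\geq j^2$.

It suffices to show that $\sR$, with $\sin$ and $\exp_g$ restricted to $[-1,1]$, is a model
of $T_0$. Indeed, the perturbed structure is then a model of $T$ by (F2). It contains the
model $\Mo$ as a substructure, since $g$ vanishes there, and model completeness makes this
inclusion elementary. For $Z=N$ there is nothing left to prove, as $g$ vanishes on finite
elements. Assume $Z=1$, so that $h(y)=h(\st y)$ for finite $y$.

\emph{A derivation of $\R$.} The field $\mathsf k$ is closed under conjugation, so
$y\mapsto h(\operatorname{Re}y)$ vanishes on it. The map $y\mapsto\omega(y)$ is $\Q$-linear
and also vanishes on $\mathsf k$. By (F4), some linear functional on
$\Omega_{\CC/\mathsf k}$ sends $\omega(y)$ to $h(\operatorname{Re}y)$ for every $y\in\CC$.
It defines a derivation of $\CC$. Restricting to $\R$ and taking real parts gives a
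derivation $\partial$ of $\R$ with
\begin{equation}\label{eq:derivation}
\partial e^y=e^y(\partial y+h(y)),\qquad
\partial\sin y=\cos y\,\partial y,\qquad
\partial\cos y=-\sin y\,\partial y.
\end{equation}

\emph{An automorphism of $\Hh$.} Choose the embedding in (F3) so that $\eta$ is a monomial.
Let $\partial$ act on $\Hh$ coefficient by coefficient, so that $\partial\eta=0$, and put
\[
\iota(a)=\sum_{j\geq0}\frac{\eta^j\partial^ja}{j!}.
\]
This sum exists by Neumann's lemma, because $\partial$ does not enlarge supports. The map
$\iota$ is a field automorphism, whose inverse is obtained by replacing $\eta$ with $-\eta$.
It preserves leading terms, and hence the order and standard parts. It also preserves
summable families, so it commutes with $\exp$, $\sin$, and $\cos$ at infinitesimal
arguments.

For real $a$, $\iota(a)$ is a formal power series in $\eta$ with derivative
$\iota(\partial a)$. For real $y$, the rational number $h(y)$ is fixed by $\iota$, and
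\eqref{eq:derivation} gives
\[
\frac d{d\eta}\iota(e^y)=\iota(e^y)\frac d{d\eta}\{\iota(y)+\eta h(y)\}.
\]
Comparing constant terms, we get $\iota(e^y)=\exp(\iota(y)+\eta h(y))$. In the same way,
$\iota(\sin y)=\sin\iota(y)$ and $\iota(\cos y)=\cos\iota(y)$. Define
$\exp_g(y)=\exp(y+\eta h(\st y))$ for finite $y\in\Hh$. The addition formulas now give
\[
\iota(e^y)=\exp_g(\iota(y)),\qquad\iota(\sin y)=\sin\iota(y)
\]
for all finite $y\in\Hh$. Thus $\Hh$ with restricted $\sin$ and $\exp_g$ is isomorphic to
$\Hh$ with restricted $\sin$ and $\exp$, and so is a model of $T_0$.

\emph{Descent to $\sR$.} We claim that the perturbed $\sR$ is existentially closed in this
model. Take an existential formula over $\sR$ that has a solution in $\Hh$. By adding
variables and splitting into cases, we may assume that $\exp_g$ is applied only to variables
$y_i\in[-1,1]$. Let $a_i$ be their standard parts in the solution. The two fields have the
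same value group, so some infinitesimal $\zeta\in\sR$ bounds every $|y_i-a_i|$. Add the
conditions $|y_i-a_i|\leq\zeta$, under which $\exp_g(y_i)=\exp(y_i+\eta h(a_i))$. The result
is a formula in restricted analytic functions with parameters in $\sR$. By (F3), it has a
solution in $\sR$, which proves the claim.

By (F1), $T_0$ has $\forall\exists$ axioms. Such axioms pass to existentially closed
substructures, and the proof is complete.
\end{proof}

\section{Envelope Proofs}

We use the following estimates, whose first parts are in~\cite{Greaves}:
\begin{equation}\label{eq:phi}
\begin{aligned}
\Phi(\theta)&\geq\theta^2/2,&\qquad\Phi(\theta)&=\tfrac12\theta^2(1+O(\theta^2)),\\
\Phi_x(\theta)&\geq x(1-x)\theta^2/2,&\Phi_x(\theta)&=\tfrac12x(1-x)\theta^2(1+O(\theta^2)).
\end{aligned}
\end{equation}
The expansions hold as $\theta\to0$, uniformly in $x$. The first line follows from
\begin{equation}\label{eq:phiprime}
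\Phi'(\theta)=\frac{\theta^2+(\theta\cot\theta-1)^2}\theta.
\end{equation}
For the second, the sine product gives $L(\theta)=\sum_{j\geq1}c_j\theta^{2j}$ with $c_j>0$
and $c_1=1/6$. The coefficient of $\theta^{2j}$ in $\Phi_x$ is $c_j$ times
$1-x^{2j+1}-(1-x)^{2j+1}$. This factor equals $3x(1-x)$ for $j=1$ and always lies between
$0$ and $4jx(1-x)$.

\subsection{Gamma Envelope}\label{app:gamma}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
It suffices to treat one factor. Put $I_0(\lambda)=\lambda-1-\log\lambda$. Then
$I_0(\lambda)\geq\min\{(\lambda-1)^2,|\lambda-1|\}/C$. For $a\geq2$,
\[
\lambda^{-1}e^{-aI_0(\lambda)}=e^{1-\lambda}e^{-(a-1)I_0(\lambda)}
\leq e^{1-aI_0(\lambda)/2}\leq e^{1-\min(s^2,|s|)/(2C)}.
\]
The left side tends to $e^{-s^2/2}$ uniformly for bounded $s$. By \eqref{eq:phi}, the factor
$e^{-a\Phi(t/\sqrt a)}$ is at most $e^{-t^2/2}$ and tends to it uniformly for bounded $t$.
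This gives the required bound and the limit $\phi(s)\phi(t)$.
\end{proof}

\subsection{Discrete Envelope}\label{app:discrete}

\begin{proof}[Proof of Lemma~\ref{lem:discrete}]
The function $V$ is $1$-Lipschitz on the convex hull of the support. Since $D''=1/V$,
\begin{equation}\label{eq:bernstein}
D(k)\geq\frac{(k-\mu)^2}{2(\sigma^2+|k-\mu|)}.
\end{equation}
Suppose that $\sigma\geq1$, and put $k=\lfloor\mu+\sigma s\rfloor$ and $u=|k-\mu|/\sigma$.
Then $u$ is within one of $|s|$, and $D(k)\geq(u-1)/2$. If $|k-\mu|\leq\sigma^2/2$, then
$V(k)\geq\sigma^2/2$. Otherwise $\sigma<2u$, and $V(k)$ is either zero or at least $1/2$. In
all cases, \eqref{eq:phi} gives
\[
f(s,t)\leq C(1+|s|)e^{-|s|/2-t^2/2}.
\]
For bounded $s$ and $\sigma\to\infty$, we have $V/\sigma^2\to1$ uniformly between $\mu$ and
$k$. Hence $D(k)\to s^2/2$, and \eqref{eq:phi} gives $f(s,t)\to\phi(s)\phi(t)$ uniformly on
compact sets.

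Now let $\sigma<\sigma_0$, with $p\leq1/2$ in the binomial case. Then $\mu\leq2\sigma_0^2$,
so \eqref{eq:bernstein} gives $D(k)\geq k/4$ for all $k$ beyond a fixed threshold. For these
$k$, $F_k(t)\leq e^{-k/4-t^2/2}$, and a sufficiently large $M$ has the required property.
\end{proof}

\section{Exponential Weight Proof}\label{app:weight}

The proof uses the strip contour familiar from integral formulas for Lambert's $W$
function; see~\cite{KJCB} for related representations.

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Fix $\tau>0$ and put $H(\zeta)=\tau+\psi(\zeta)$. Suppose that $\zeta=x+i\theta$ is a zero of
$H$ with $0\leq\theta\leq2\pi$. Its imaginary part gives $e^x\sin\theta=\theta$. Since $H>0$
on $\R$, this forces $0<\theta<\pi$. Its real part then gives $\Phi(\theta)=\tau$. As $\Phi$
increases from $0$ to $\infty$ on $(0,\pi)$, there is exactly one zero in the strip. It is
simple, with $H'(\zeta)=\theta\cot\theta-1+i\theta$.

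We have $H(x+2\pi i)=H(x)-2\pi i$, and $|H|\to\infty$ at both ends of the strip. The residue
theorem gives
\[
\int_\R\Bigl(\frac1{H(x)}-\frac1{H(x)-2\pi i}\Bigr)\dd x
=\frac{2\pi i}{\theta\cot\theta-1+i\theta}.
\]
The real part of the integrand is $2\pi^2\chi(H(x))$. By \eqref{eq:phiprime}, the real part
of the right side is $2\pi/\Phi'(\theta)$. Therefore
\[
\int_\R\chi(\tau+\psi(x))\dd x=\frac1{\pi\Phi'(\theta)}.
\]
Substituting $\tau=\Phi(\theta)$ in \eqref{eq:identities} proves \eqref{eq:newweight}. The
further substitutions $\tau=t^2/(2a)$ and $x=\sqrt{2\tau}\,z$ give
$\int W_a=\sqrt a\,G(a)$.

Since $\psi(x)\geq\min(x^2,|x|)/C$, the number $y=\tau+\psi(x)$ satisfies
$2\tau+x^2\leq C(y+y^2)\leq Cy(y^2+4\pi^2)$. Thus $\chi(y)\leq C/\{2\tau(1+z^2)\}$, which
gives the bound on $W_a$. The limit follows from $\psi(x)=x^2/2+O(x^3)$ as $x\to0$.
\end{proof}

\end{document}
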